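# Competitive routing with polynomial cost: the exact worst-case inefficiency for $N$ users with common terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Altman, Başar, Jiménez and Shimkin showed that users who split their flow between a common source and a common destination have a socially optimal Nash equilibrium when the link costs are $a_l\lambda^p$, with a single exponent $p$. We determine how much efficiency is lost when these assumptions are relaxed. The number of users $N\ge2$ is fixed, and the worst case is taken over directed networks, demands, coefficients and exponents. If nonnegative tolls are added to the costs, the supremum of the ratio of equilibrium cost to optimal cost is exactly $N$. If the exponent may depend on the link, it is exactly $e^{N-1}$, with or without tolls. Both values bound every equilibrium, and both are approached, as the exponents grow, by networks in which even the *best* equilibrium is that inefficient. With two destinations, no bound in terms of $N$ alone exists. Under the original assumptions, the efficient equilibrium is the only one, for every $p>0$.

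**Keywords.** Networks; atomic splittable routing; price of stability; price of anarchy.

# 1 Introduction

We consider a network shared by $N$ users, each of whom splits a given demand over the available paths so as to minimize its own cost. The outcome is modeled as a Nash equilibrium, and its total cost is compared with that of an optimal routing. The ratio of the two is called the *price of anarchy* for the worst equilibrium and the *price of stability* for the best one.

Our starting point is the work of Altman, Başar, Jiménez and Shimkin [1] on the link costs $a_l\lambda^{p(l)}+b_l$. Their Theorem 2 gives a socially optimal equilibrium, for any topology and any demands, under three assumptions: the tolls $b_l$ vanish, the exponents $p(l)$ are equal, and all users have the same source and destination. They suggest this as a basis for pricing. It is therefore natural to ask whether a nearly efficient equilibrium survives in the rest of their model.

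The literature on inefficiency in these games mostly concerns the worst equilibrium. For polynomials of degree at most $P$ with nonnegative coefficients, arbitrary terminals and arbitrarily many users, the price of anarchy is $((1+\sqrt{P+1})/2)^{P+1}$ [10]. For infinitesimal users it is $\Theta(P/\ln P)$ [8], and this bound carries over to large users on series-parallel networks with common terminals [2].

The closest works are [3] and [4]. Cominetti, Correa and Stier-Moses [3] treat common terminals on general networks, with bounds that depend on the cost class and on the concentration of the demands. Harks [4] proves the bound $N$ for parallel links, and shows that on general networks with unrestricted costs the ratio is unbounded already for two users. We know of no earlier bound for unequal demands on general networks that is uniform in the degree.

In this paper we obtain such bounds, and show that they cannot be improved even by selecting the best equilibrium. For each $N\ge 2$, the suprema of the price of stability and of the price of anarchy coincide. Taken over all networks, demands, exponents and coefficients $a_l>0$, $b_l\ge0$, they are as follows.

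| Link costs | Terminals | Supremum |
|---|---|---|
| $a_l\lambda^p$ | common | $1$ (for the best equilibrium, this is [1]) |
| $a_l\lambda^p+b_l$ | common | $N$ |
| $a_l\lambda^{p(l)}$, or $a_l\lambda^{p(l)}+b_l$ | common | $e^{N-1}$ |
| $a_l\lambda^p$ | one source, two destinations | $\infty$ |

The two middle rows are the main results. In particular, the bound $N$ known for parallel links holds on every topology when the exponent is common, and fails by an exponential margin when two exponents are allowed. The examples use large exponents, and we do not determine the worst case for a fixed degree.

The upper bounds use weighted sums of the users' optimality conditions, an idea of Rosen [7], tested against proportional shares of the optimal flow, as in [1, 3]. The lower bounds rest on the observation that steep links of negligible cost can force every user to split its flow in prescribed proportions. This gives us control of all the equilibria at once.

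Section 2 presents the model. Section 3 shows that the efficient equilibrium of [1] is unique. The upper bounds are proved in Section 4, and the matching examples are constructed in Section 5. Two limit lemmas are proved in the Appendix.

# 2 The model

The network is a finite directed graph $(V,L)$, in which parallel links are allowed. The cost per unit of flow on link $l$ is

$$f_l(\lambda)=a_l\lambda^{p(l)}+b_l,\qquad a_l>0,\quad b_l\ge0,\quad p(l)>0. \tag{1}$$

User $i\in\{1,\dots,N\}$ has demand $\Lambda_i>0$. Except in Proposition 1, all users have the same source $s$ and the same destination $d\neq s$, which is reachable from $s$. We write
$$\Lambda=\sum_i\Lambda_i,\qquad \alpha_i=\Lambda_i/\Lambda,\qquad \alpha=\max_i\alpha_i .$$
Let $Y$ be the set of nonnegative $s$–$d$ flows of value $\Lambda$. User $i$ chooses $\lambda^i\in\alpha_iY$, and the load of link $l$ is $\lambda_l=\sum_i\lambda_l^i$. The cost of user $i$ and the total cost are
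$$J^i=\sum_l\lambda_l^if_l(\lambda_l),\qquad J(\lambda)=\sum_l\lambda_lf_l(\lambda_l).$$
The function $J$ is strictly convex in the loads. We denote its minimizer over $Y$ by $\overline\lambda$, and put $J^*=J(\overline\lambda)$.

A Nash equilibrium is a profile in which no user can lower its cost by changing only its own flow. Each $J^i$ is convex in $\lambda^i$, and an equilibrium exists [6, 7]. The marginal cost of user $i$ on link $l$ is
$$K_l^i=f_l(\lambda_l)+\lambda_l^if_l'(\lambda_l),$$
where the second term is zero if $\lambda_l=0$. A profile is an equilibrium if and only if

$$\sum_lK_l^i\Big(\frac{\lambda_l^i}{\alpha_i}-y_l\Big)\le0\qquad\text{for all } i \text{ and all } y\in Y. \tag{2}$$

We use two consequences of (2). First, for any weights $\rho_i>0$ and any $y\in Y$,

$$\sum_lD_l\le0,\qquad\text{where}\quad D_l:=\sum_i\rho_iK_l^i\Big(\frac{\lambda_l^i}{\alpha_i}-y_l\Big). \tag{3}$$

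For fixed flows, $D_l$ is linear in the function $f_l$.

Second, (2) says that $\lambda^i$ is a minimum cost flow for the lengths $K^i_l$. By linear programming duality, there are node potentials whose increase along each link $l$ is at most $K_l^i$, with equality if $\lambda_l^i>0$. This gives the following property.

**(W)** *A walk all of whose links carry flow of user $i$ is a shortest walk between its endpoints for the lengths $K^i_l$.*

The empty walk is allowed in this comparison. Since $K_l^i>0$ whenever $\lambda_l^i>0$, no user sends flow around a cycle. Hence $\lambda_l^i\le\Lambda_i$ at every equilibrium.

# 3 Uniqueness of the efficient equilibrium

Uniqueness is established in [1] for exponents below $(3N-1)/(N-1)$. Harks [5] has recently characterized the cost classes, closed under positive affine transformations, that guarantee uniqueness for arbitrary terminals. For powers, his condition reads $p\le(3N+1)/(N-1)$. Under the three assumptions of the efficiency theorem, no restriction on $p$ is needed.

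**Theorem 1** *Assume common terminals and $f_l(\lambda)=a_l\lambda^p$ for all $l$, with any $p>0$. Then $\lambda^i=\alpha_i\overline\lambda$ is the only Nash equilibrium.*

**Proof:** Define

$$S=\sum_i\frac{\alpha_i}{1+p\alpha_i},\qquad \rho_i=\frac{\alpha_i}{S(1+p\alpha_i)},\qquad \theta_i=\frac{p\alpha_i}{1+p\alpha_i}. \tag{4}$$

Consider an equilibrium and a link with $\lambda_l>0$. Put $r=y_l/\lambda_l$ and $\tau_i=\lambda_l^i/(\alpha_i\lambda_l)-1$. Then $\sum_i\alpha_i\tau_i=0$ and
$$K_l^i=f_l(\lambda_l)(1+p\alpha_i)(1+\theta_i\tau_i).$$
Therefore

$$\frac{S\,D_l}{\lambda_lf_l(\lambda_l)}=\sum_i\alpha_i(1+\theta_i\tau_i)(\tau_i+1-r)=1-r+\sum_i\alpha_i\theta_i\tau_i(\tau_i+1-r). \tag{5}$$

If $\lambda_l=0$, then $D_l=0$.

Take $y$ to be the vector of equilibrium loads. Then $r=1$, and the right side of (5) is $\sum_i\alpha_i\theta_i\tau_i^2$. By (3), all the $\tau_i$ vanish on every loaded link, so $\lambda_l^i=\alpha_i\lambda_l$ for all $i$ and $l$.

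It follows that $K_l^i=(1+p\alpha_i)a_l\lambda_l^p$. Thus the vector $K^i$ is a positive multiple of the gradient of $J$, and (2) says that the loads minimize $J$ over $Y$. They therefore equal $\overline\lambda$. $\diamond$

# 4 Bounds on the inefficiency of Nash equilibria

We first allow tolls, while keeping a common exponent.

**Theorem 2** *Assume common terminals and $f_l(\lambda)=a_l\lambda^p+b_l$ for all $l$, with any $p>0$. Then every Nash equilibrium satisfies*
$$J(\lambda)\le\gamma J^*,\qquad \gamma=N\max\Big\{\alpha,\ \frac1{1+\ln N}\Big\}\le N .$$

**Proof:** We use the weights (4), which sum to one. By (3) with $y=\overline\lambda$, it suffices to prove that for all nonnegative flows on a link,

$$D_l+y_lf_l(y_l)\ge\lambda_lf_l(\lambda_l)/\gamma. \tag{6}$$

By linearity, we may treat $f_l=1$ and $f_l=\lambda^p$ separately.

For $f_l=1$, the left side of (6) is $\sum_i(\rho_i/\alpha_i)\lambda_l^i$. Since $S\le N\alpha/(1+p\alpha)$, we have $\alpha_i/\rho_i=S(1+p\alpha_i)\le N\alpha\le\gamma$. This proves (6).

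Now let $f_l=\lambda^p$. The case $\lambda_l=0$ is immediate, so by homogeneity we assume $\lambda_l=1$ and $y_l=r$. We will show that

$$D_l+r^{p+1}\ge\frac{1+\ln N}{N}. \tag{7}$$

The derivative of the left side with respect to $r$ is $(p+1)r^p-\sum_i\rho_i(1+p\lambda_l^i)$, which is nonnegative for $r\ge1$. We may therefore assume $r\le1$, and by continuity $r>0$.

Let $\bar\theta=p/(N+p)$ and $S_0=1-\bar\theta$. From $\sum_i\alpha_i\theta_i=1-S$ and $\sum_i\alpha_i/\theta_i=1/\bar\theta$ we obtain
$$\Delta:=\sum_i\alpha_i\frac{(\theta_i-\bar\theta)^2}{\theta_i}=S_0-S .$$
Using $\sum_i\alpha_i\tau_i=0$ in (5) and completing squares,
$$\begin{aligned}
S D_l&=1-r+\sum_i\alpha_i\big[\theta_i\tau_i^2+(1-r)(\theta_i-\bar\theta)\tau_i\big]\\
&\ge 1-r-(1-r)^2\Delta/4\\
&\ge(1-r)(1-\Delta/S_0)=(1-r)S/S_0 .
\end{aligned}$$
The last inequality holds because $\Delta\ge0$ and $S_0\le1$. Hence $ND_l\ge(1-r)(N+p)$.

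The inequalities $x\ge1+\ln x$ and $r\ln r\ge r-1$ give
$$Nr^{p+1}\ge r(1+\ln N+p\ln r)\ge r(1+\ln N)-p(1-r).$$
Adding the two estimates,
$$N(D_l+r^{p+1})\ge(1-r)N+r(1+\ln N)\ge1+\ln N,$$
which is (7). $\diamond$

The weights (4) depend on $p$. When the exponent varies from link to link, we use equal weights instead.

**Theorem 3** *Assume common terminals, $N\ge2$, and costs (1) with $p(l)\le P$ for all $l$. Then every Nash equilibrium satisfies*
$$J(\lambda)\le\Big(1+\frac{N-1}{P+1}\Big)^{P+1}J^*<e^{N-1}J^* .$$

**Proof:** Take $\rho_i=1$ in (3). We have $\sum_i\lambda_l^i/\alpha_i\ge\lambda_l$, and the Cauchy–Schwarz inequality gives $\sum_i(\lambda_l^i)^2/\alpha_i\ge\lambda_l^2$. For $f_l=\lambda^k$ with $k\ge0$, it follows that
$$D_l\ge(k+1)\lambda_l^{k+1}-(N+k)\lambda_l^ky_l .$$
Apply Young's inequality $(k+1)\lambda^kx\le k\lambda^{k+1}+x^{k+1}$ with $x=\frac{N+k}{k+1}y_l$. This yields

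$$\lambda_lf_l(\lambda_l)-D_l\le\Big(1+\frac{N-1}{k+1}\Big)^{k+1}y_lf_l(y_l). \tag{8}$$

The factor on the right increases strictly with $k$ and tends to $e^{N-1}$. By linearity, (8) holds for the costs (1) with $P$ in place of $k$. Take $y=\overline\lambda$, sum over the links and use (3). $\diamond$

**Remark.** By the same linearity, $J(\lambda)\le e^{N-1}J^*$ holds when the costs are power series with nonnegative coefficients, provided the equilibrium and optimal loads lie within the radii of convergence. This includes the M/M/1 delays $1/(C_l-\lambda)$.

# 5 Networks in which every equilibrium is inefficient

Let $N\ge2$. In both main constructions, users $2,\dots,N$ are *small*. Each has share $\beta$, their total share is $\sigma=(N-1)\beta$, and user 1 has share $\alpha_1=1-\sigma>\beta$.

For an integer $p$, let
$$\phi_c(\lambda)=p^{-1/2}(\lambda/c)^p .$$
We use the following kinds of links, all of the form (1).

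- A *steep link of capacity $c$* has cost $\phi_c$. Its contribution to $J$ at load $c$ tends to zero as $p\to\infty$.
- A *link with toll $b$* has cost $b+\phi_{2\Lambda}$. Equilibrium loads are at most $\Lambda$, so its marginal costs lie between $b$ and $b+(p+1)2^{-p}$.
- A *free link* is a link with toll $0$.

We fix all the other parameters, let $p\to\infty$, and choose an *arbitrary* equilibrium for each $p$. A lower bound on $\liminf J/J^*$ that holds for all such choices applies, up to any $\varepsilon>0$, to all equilibria once $p$ is large.

To prove such a bound we may pass to subsequences, so we assume that all flows converge. A link that carries flow of user $i$ in the limit does so for all large $p$. Hence (W) remains valid in the limit, for comparisons between walks whose marginal costs converge.

The next two lemmas are proved in the Appendix. The first says that a cut of steep links forces every user to split proportionally.

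**Lemma 1** *Suppose that no link enters $s$ or leaves $d$. Let $Q$ be the set of links leaving $s$, or the set of links entering $d$. Suppose that these links are steep, with capacities $c_l$ that sum to $\Lambda$. Suppose also that there is a constant $C$, independent of $p$, such that*
$$K_l^i\le K_{l'}^i+C\qquad\text{whenever } l,l'\in Q \text{ and } \lambda_l^i>0 .$$
*Then $\lambda_l^i\to\alpha_ic_l$ for all $i$ and all $l\in Q$.*

The second says that a steep link is cheap for the small users.

**Lemma 2** *Let $A$ be a steep link of capacity $c>\sigma\Lambda$, and let $w^i=\lim\lambda_A^i$. Let $R$ be a path with the same endpoints as $A$, on whose links all marginal costs have finite limits. Then $\sum_iw^i\le c$. Along a subsequence, there is an $h\ge0$ such that the limiting marginal costs satisfy*

$$K_A^i=\frac{hw^i}{c}\quad\text{for all } i,\qquad K_A^j\le\kappa\sum_{l\in R}K_l^1\quad\text{for } j\ge2, \tag{9}$$

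*where $\kappa=\beta\Lambda/(c-\sigma\Lambda)$.*

We begin with tolls.

**Theorem 4** *Let $N\ge2$, $1/N<\alpha<1$ and $\varepsilon>0$. There is a network with four nodes and six links, with common terminals, largest share $\alpha$, and costs $a_l\lambda^p+b_l$ with one integer exponent $p$, in which every Nash equilibrium satisfies $J(\lambda)\ge(N\alpha-\varepsilon)J^*$.*

**Proof:** Let $\beta=(1-\alpha)/(N-1)$, and fix $T$ with $1<T<\alpha/\beta$. Let $\Lambda=c+1$. As $c\to\infty$ we have $\kappa\to\beta/\alpha$, so we can fix $c$ with $c>\sigma\Lambda$ and $\kappa T<1$. The nodes are $s,u_1,u_2,d$, and the links are:

- steep links $(s,u_1)$ and $(s,u_2)$, of capacities $c$ and $1$;
- a steep link $A=(u_1,d)$ of capacity $c$, and a parallel link with toll $T$;
- a link $(u_2,d)$ with toll $1$, and a free link $(u_2,u_1)$.

Sending $c$ units through $(s,u_1)$ and $A$, and one unit along $s,u_2,d$, shows that $J^*\le1+o(1)$.

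Both $u_1$ and $u_2$ are joined to $d$ by a link of bounded marginal cost. By (W), Lemma 1 applies to the links leaving $s$. In the limit, user $i$ therefore sends $\alpha_ic$ on $(s,u_1)$ and $\alpha_i$ on $(s,u_2)$.

Lemma 2, with $R$ the link of toll $T$, gives $K_A^j\le\kappa T<1$ for $j\ge2$. By (W), no small user uses $(u_2,d)$ in the limit. The limiting load $g$ of the free link is thus at least $\sigma$.

The link $(u_2,d)$ carries $1-g$. Since $A$ carries at most $c$, the link with toll $T$ carries at least $g$. Hence
$$\liminf J(\lambda)\ge1-g+Tg\ge1+(T-1)\sigma .$$
As $T\uparrow\alpha/\beta$, the right side tends to $1+(N-1)(\alpha-\beta)=N\alpha$. $\diamond$

In this example the small users displace user 1 from $A$ onto an expensive link. In the next one they displace it onto a path through many congested links, so that one small displacement overloads all of them. This path is modeled on the zigzag path of the generalized Braess graphs of [9].

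**Theorem 5** *Let $N\ge2$, let $q\ge1$ be an integer and let $\varepsilon>0$. There is a network with common terminals and costs $a_l\lambda^{p(l)}$, whose only exponents are $q$ and one larger integer $p$, in which every Nash equilibrium satisfies*
$$J(\lambda)\ge\Big[\Big(1+\frac{N-1}{q+1}\Big)^{q+1}-\varepsilon\Big]J^* .$$

**Proof:** Fix $\eta\in(0,1)$. For an integer $m\ge2$, let
$$c=m^2,\qquad\Lambda=c+m,\qquad\beta=\frac{\eta}{m(q+1)} .$$
As $m\to\infty$, we have $\sigma\to0$ and $\kappa m(q+1)\to\eta$. Fix $m$ large enough that $\beta<\alpha_1$, $c>\sigma\Lambda$ and

$$\kappa\,m(q+1)<(1-\sigma)^q. \tag{10}$$

The nodes are $s$, $d$, $u_1,\dots,u_m$ and $v_1,\dots,v_m$. The links are:

- steep links $(s,u_k)$, of capacity $c+1$ for $k=1$ and $1$ otherwise;
- steep links $(v_k,d)$, of capacity $c+1$ for $k=m$ and $1$ otherwise;
- a steep link $A=(u_1,v_m)$ of capacity $c$;
- links $B_k=(u_k,v_k)$ with cost $\lambda^q$, for $1\le k\le m$;
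- free links $(v_k,u_{k+1})$, $(v_m,v_k)$ and $(u_{k+1},u_1)$, for $1\le k<m$.

Let $R$ be the path $u_1,v_1,u_2,v_2,\dots,u_m,v_m$.

Send $c$ units along $s,u_1,v_m,d$ and one unit along each path $s,u_k,v_k,d$. Every steep link is then exactly at capacity, so $J^*\le m+o(1)$.

The marginal costs on the free links and on the $B_k$ are bounded independently of $p$, and they converge with the flows. Using only these links, one can walk from any $u_k$ to any $u_{k'}$, by returning to $u_1$ and following $R$. One can also walk from any $v_k$ to any $v_{k'}$, by following $R$ to $v_m$ and then returning. By (W), Lemma 1 applies both at $s$ and at $d$. Lemma 2 applies to $A$ and $R$.

From now on, all flows and marginal costs are the limiting ones. Let $z_k^i$ be the flow of user $i$ on $B_k$, and let $x_k=\sum_iz_k^i$. Then
$$K^i_{B_k}=x_k^q+qx_k^{q-1}z_k^i .$$
For a given user $i$, let $g_k$, $g_k'$ and $g_k''$ be its flows on $(v_k,u_{k+1})$, $(v_m,v_k)$ and $(u_{k+1},u_1)$. By Lemma 1, conservation at $v_k$ and $u_{k+1}$ reads

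$$z_k^i+g_k'=\alpha_i+g_k=z_{k+1}^i+g_k'',\qquad1\le k<m. \tag{11}$$

Conservation on the set $\{u_1,\dots,u_m\}$ reads

$$w^i+\sum_{k=1}^mz_k^i=\alpha_i(c+m)+\sum_{k=1}^{m-1}g_k. \tag{12}$$

Call $u_k,u_1,v_m,v_k$ the *detour* of $B_k$, where the first step is omitted if $k=1$ and the last if $k=m$. Its length is $K_A^i$, so (W) gives

$$z_k^i>0\ \Longrightarrow\ K^i_{B_k}\le K_A^i. \tag{13}$$

*Step 1: for each user $i$, the number $\max(z_k^i,\alpha_i)$ does not depend on $k$.*

Suppose that $z_k^i>\max(z_{k+1}^i,\alpha_i)$. By (11), $g_k>0$ and $g_k''>0$. Thus user $i$ uses every link of the walk $u_k,v_k,u_{k+1},u_1$, whose length is positive. There is also a walk of length zero from $u_k$ to $u_1$, which contradicts (W).

Suppose instead that $z_{k+1}^i>\max(z_k^i,\alpha_i)$. Then $g_k>0$ and $g_k'>0$, so user $i$ uses every link of the walk $v_m,v_k,u_{k+1},v_{k+1}$, whose length is positive. There is a walk of length zero from $v_m$ to $v_{k+1}$, again a contradiction.

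*Step 2: $z_k^1\ge\alpha_1$ for all $k$.*

Suppose that $z_k^1<\alpha_1$ for some $k$. By Step 1, $z_{k'}^1\le\alpha_1$ for all $k'$, so (12) gives $w^1>\alpha_1c$. By (11), user 1 also uses the free links of the detour of $B_k$. Hence (W) gives $K_A^1\le K^1_{B_k}$.

Since $\sum_iw^i\le c$, some small user $j$ has $w^j<\beta c$. By (12), $\sum_{k'}z_{k'}^j>m\beta$, and Step 1 then gives $z_k^j>\beta$. Combining (13) and (9),
$$\frac{K^j_{B_k}}{\beta}\le\frac{K_A^j}{\beta}\le h\le\frac{K_A^1}{\alpha_1}\le\frac{K^1_{B_k}}{\alpha_1}.$$
On the other hand, $x_k>0$, $\beta<\alpha_1$ and $z_k^j/\beta>1>z_k^1/\alpha_1$. The formula for $K^i_{B_k}$ therefore gives $K^j_{B_k}/\beta>K^1_{B_k}/\alpha_1$, a contradiction.

By Steps 1 and 2, $z_k^1$ has the same value $z$ for all $k$.

*Step 3: no small user uses any $B_k$.*

The number $X=\sum_i\max(z_k^i,\alpha_i)$ is at least $1$ and does not depend on $k$. By Step 2,
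$$(1-\sigma)X\le X-\sigma\le x_k\le X\qquad\text{for all }k .$$
If $z_k^j>0$ for some $j\ge2$, then (13) and (9) give
$$(1-\sigma)^qX^q\le K^j_{B_k}\le K_A^j\le\kappa\sum_{k'=1}^mK^1_{B_{k'}}\le\kappa\,m(q+1)X^q .$$
This contradicts (10).

*Step 4: the cost.*

By Step 3 and (12), $w^j\ge\beta(c+m)$ for $j\ge2$. Therefore $w^1\le c-\sigma(c+m)$. For user 1, (11) gives $g_k\ge z-\alpha_1$. Substituting both bounds in (12), we get
$$mz\ge m+(m-1)(z-\alpha_1),$$
that is, $z\ge1+(m-1)\sigma$.

The links $B_k$ alone contribute at least $mz^{q+1}$ to the limiting cost, while $J^*\le m+o(1)$. Hence
$$\liminf_{p\to\infty}\frac{J(\lambda)}{J^*}\ge\Big(1+\eta\,\frac{m-1}{m}\cdot\frac{N-1}{q+1}\Big)^{q+1}.$$
The theorem follows by choosing $\eta$ close to $1$, then $m$ large, and then $p$ large. $\diamond$

Letting $\alpha\to1$ in Theorem 4 and $q\to\infty$ in Theorem 5, and comparing with Theorems 2 and 3, we obtain the main result.

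**Corollary 1** *Fix $N\ge2$ and assume common terminals. Take suprema over networks, demands, coefficients and exponents.*

*(i) For the costs $a_l\lambda^p+b_l$, the price of stability and the price of anarchy both have supremum $N$. If the largest share is fixed at a value $\alpha\in[1/(1+\ln N),1)$, both have supremum $N\alpha$.*

*(ii) For the costs $a_l\lambda^{p(l)}+b_l$, both have supremum $e^{N-1}$. This remains true if all tolls are zero and each network has only two exponents, both integers.*

Finally, an elementary example shows that common terminals are needed for a bound in terms of $N$ alone. The unbounded example of [4] makes a similar point for unrestricted costs.

**Proposition 1** *For every $N\ge2$, the price of stability is unbounded over networks with one source, two destinations and costs $a_l\lambda^p$, where the common exponent $p$ is arbitrary.*

**Proof:** Fix $t>0$, take $p>t$, and let $\xi=t/(p+1)$. The links $(s,d_1)$ and $(d_1,d_2)$ have cost $\lambda^p$. The link $(s,d_2)$ has cost $a\lambda^p$, where
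$$a=\frac{1+p\xi}{p+1}+\xi^p .$$
Users $1,\dots,N-1$ ship a total of $1-\xi$ to $d_1$, and user $N$ ships $1+\xi$ to $d_2$.

Only user $N$ has a choice, and its cost is strictly convex. Its two paths have equal marginal cost when it sends $\xi$ through $d_1$. This is therefore the unique equilibrium, and its total cost is at least $1$.

If user $N$ instead uses only $(s,d_2)$, the total cost is
$$(1-\xi)^{p+1}+a(1+\xi)^{p+1}\le e^{-t}+ae^{t}.$$
Since $a\to0$ as $p\to\infty$ and $t$ is arbitrary, the ratio is unbounded. $\diamond$

# 6 Conclusion

We have measured the role of each assumption in the efficiency theorem of [1]. Under all three, the efficient equilibrium is unique for every exponent. In the worst case over all exponents, tolls cost a factor $N$, link-dependent exponents cost a factor $e^{N-1}$, and a second destination makes the loss unbounded. Selecting among the equilibria does not reduce these factors.

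Our examples require unequal demands and large exponents. Theorem 3 shows that unbounded exponents are necessary to approach $e^{N-1}$. We leave open the exact price of stability when both the number of users and the largest exponent are fixed.

# 7 Appendix

For a steep link $l$ of capacity $c_l$, let
$$h_l=\sqrt p\,(\lambda_l/c_l)^p,\qquad \xi_l^i=\lambda_l^i/\lambda_l,$$
with $\xi_l^i=\alpha_i$ if $\lambda_l=0$. Then $\sum_i\xi_l^i=1$ and

$$K_l^i=h_l\,(\xi_l^i+1/p). \tag{14}$$

**Proof of Lemma 1:** For each $p$, let $*$ denote a link of $Q$ that maximizes $\lambda_l/c_l$. Since $\sum_{l\in Q}\lambda_l=\Lambda=\sum_{l\in Q}c_l$, we have $h_*\ge\sqrt p$. For every $i$ and every $l\in Q$,

$$h_*\xi_*^i\le h_l\,(\xi_l^i+1/p)+C. \tag{15}$$

This follows from the hypothesis and (14) if $\xi_*^i>0$. It is trivial otherwise, since we may take $C\ge0$.

Summing (15) over $i$ gives $h_*\le h_l(1+N/p)+NC$. Since $h_l\le h_*$ and $h_*\to\infty$, we get $h_l/h_*\to1$. Taking $p$th roots shows that the ratio of $\lambda_l/c_l$ to $\lambda_*/c_*$ tends to $1$. The loads and the capacities have the same sum, so $\lambda_l\to c_l$.

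Dividing (15) by $h_*$ gives $\xi_*^i\le\xi_l^i+o(1)$ for every $i$. Both families of shares sum to one, so $\xi_l^i-\xi_*^i\to0$. Finally, $\alpha_i=\sum_{l\in Q}(\lambda_l/\Lambda)\xi_l^i$ is an average of the $\xi_l^i$. Hence $\xi_l^i\to\alpha_i$ and $\lambda_l^i\to\alpha_ic_l$. $\diamond$

**Proof of Lemma 2:** Let $C$ bound the length of $R$ for all users and all $p$. If $\lambda_A>0$, some user $i$ has $\xi_A^i\ge1/N$. For this user, (14) and (W) give $h_A/N\le K_A^i\le C$. Thus $h_A$ is bounded. By the definition of $h_A$, this forces $\lambda_A\le c$ for large $p$, so $\sum_iw^i\le c$.

Pass to a subsequence on which $h_A\to h$. If $h=0$, then every $K_A^i$ tends to zero by (14), and (9) holds.

If $h>0$, then $\sum_iw^i=c$, since a smaller limiting load would give $h_A\to0$. By (14), $K_A^i\to hw^i/c$. For $j\ge2$ we have $w^j\le\beta\Lambda$, and therefore $w^1\ge c-\sigma\Lambda>0$. User 1 thus uses $A$, and (W) gives $K_A^1\le\sum_{l\in R}K_l^1$ in the limit. Consequently
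$$K_A^j=\frac{w^j}{w^1}K_A^1\le\kappa\sum_{l\in R}K_l^1 ,$$
which completes the proof of (9). $\diamond$
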